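\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\grad}{grad}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textit{Proof:} }
\newcommand{\epf}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Topological Obstructions to Safety in Variational Obstacle Avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In variational obstacle avoidance, paths solve a fourth-order equation that contains a smooth non-negative artificial potential. Suitable potentials are known to keep the global minimizers away from the obstacle. We call a potential safe if every solution of the equation exists for all time in the free space. We prove that a non-empty compact obstacle in $\R^n$, $n\ge2$, can have a safe repulsive potential only if it has the \v{C}ech cohomology of a point. Thus two disjoint balls have none, however singular the potential is allowed to be. Conversely, every smooth strictly star-shaped obstacle has one. In a bounded connected free space whose closure contains no complete geodesic, no repulsive potential is safe, and neither is any potential comparable in size to a continuous function definable in an o-minimal structure. The last result rests on an interior bound for minimizers, valid for barriers of this class, that depends neither on the boundary data nor on the time horizon.
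\end{abstract}

\section{Introduction}

Riemannian cubics, the critical points of the total squared covariant acceleration, are standard interpolants in path planning on manifolds \cite{noakes,CroSil,Giambo}. To steer them around an obstacle, Bloch, Camarinha and Colombo \cite{BCC,BCCpoint} added an artificial potential $V$ to the action. The device comes from feedback control \cite{khatib,kod}, where it carries a strong guarantee. If $V$ has compact sublevel sets in the free space, conservation of energy keeps \emph{every} solution of $\ddot q=-\grad V$ there for all time, whatever the shape of the obstacle. The geodesics of a barrier metric have the same property \cite[Lemma 2.4]{penalty}.

For the fourth-order equation, the known guarantees concern minimizers. Goodman and Colombo \cite{GC} raised the question of what potential shaping can ensure. They proved that, given boundary data and a reference trajectory, a high enough potential keeps the global minimizers away from the obstacle. Local minimality was later studied in \cite{local}, and rest-to-rest minimizers around one hard Euclidean ball were classified in \cite{kamm}. In computations, however, one integrates the equation from guessed initial accelerations and jerks, and the resulting curves need not be global minimizers. We therefore ask which obstacles admit a \emph{safe} potential, meaning one that keeps all solutions in the free space for all time. The closest results we know of concern scalar fourth-order equations with a superlinear restoring force, whose solutions can blow up through ever wider oscillations \cite{GP,FS}.

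We obtain four main results. (1) If a non-empty compact obstacle in $\R^n$, $n\ge2$, has a safe repulsive potential, then it has the \v{C}ech cohomology of a point (Theorem \ref{thm:top}). Repulsive potentials are defined in Section \ref{sec:rep}. They include the usual barriers at a smooth compact boundary, of any strength. (2) Smooth strictly star-shaped obstacles do have safe repulsive potentials (Theorem \ref{thm:star}). Hence, among smooth compact domains in dimensions two and three, the ball is the only topological type for which such a potential is possible. (3) If the closure of the free space is compact and contains no complete geodesic, then no repulsive potential is safe, and every solution of large energy has a short lifetime (Theorem \ref{thm:room}). (4) If such a free space is connected, giving up repulsiveness does not help, as long as the potential is comparable in size to a continuous function definable in an o-minimal structure (Theorem \ref{thm:tame}). For barriers of this kind we also bound the action and speed of all minimizers away from the initial and final times, independently of the boundary data (Theorem \ref{thm:univ}). This gives a clearance guarantee without a reference trajectory when the barrier grows at least like the inverse distance.

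Several of our tools are classical. Escape functions and the multiplier for star-shaped obstacles come from scattering theory \cite{mor,MRS}. The deformation argument is in the spirit of Wa\.{z}ewski \cite{waz}. Interior bounds independent of boundary data go back to Keller and Osserman \cite{keller,oss}. The new ingredients are the Lyapunov function of Lemma \ref{lem:lyap}, which needs no convexity of the free space, and the braking construction of Lemma \ref{lem:brake}, which needs no information on the derivatives of $V$.

\section{Preliminaries on Riemannian and Tame Geometry}

Let $Q$ be a complete connected Riemannian manifold of dimension $n$, with distance $d$ and curvature $R(X,Y)Z=\nabla_X\nabla_YZ-\nabla_Y\nabla_XZ-\nabla_{[X,Y]}Z$. The velocity, acceleration and jerk of a curve $q$ are written
$$v=\dot q,\qquad a=\frac{Dv}{dt},\qquad j=\frac{Da}{dt}.$$
Curves of class $H^2$ are defined through charts, as in \cite{GC}. The letters $C$ and $c$ denote positive constants that may change from line to line.

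A compact set $W\subset Q$ is \textit{non-trapping} if it contains no non-constant geodesic defined on all of $\R$. All compact subsets of $\R^n$, of a Cartan--Hadamard manifold, or of an open hemisphere are non-trapping.

\begin{lemma}\label{lem:escape}
Let $W$ be compact and non-trapping. There is a $C^1$ function $b$ on $TQ$ such that, along every $H^2$ curve in $W$,
\begin{equation}\label{eq:b}
|b(v)|\le C|v|^3,\qquad \frac{d}{dt}b(v)\ge \tfrac12|v|^4-C|a|^2\quad\text{a.e.}
\end{equation}
If such a curve satisfies $\int_I|a|^2\le Ar^{-3}$ on an interval $I$ of length $r$, then $|v|\le C_A/r$ on $I$, where $C_A$ depends only on $A$ and $W$.
\end{lemma}

\pf For a unit vector $u$, let $\gamma_u$ be the geodesic with initial velocity $u$. There is $L>0$ such that no segment $\gamma_u([0,L])$ lies in $W$. Otherwise, ever longer segments, centered at their midpoints, would subconverge to a complete geodesic in $W$. Take a smooth $\chi\ge0$ whose zero set is $W$, and put
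$$b_0(u)=\int_0^L(L-s)\chi(\gamma_u(s))\,ds.$$
Over $W$, the derivative of $b_0$ along the geodesic flow is $\int_0^L\chi(\gamma_u(s))\,ds>0$. By compactness we may scale $\chi$ so that this derivative is at least $1$. Set $b(v)=|v|^3b_0(v/|v|)$ and $b(0)=0$. Then $\frac{d}{dt}b(v)\ge|v|^4-C|v|^2|a|$, which gives \eqref{eq:b}.

Let $w=\max_I|v|$. The speed varies by at most $\sqrt A/r$ on $I$. So either $w\le2\sqrt A/r$, or $|v|\ge w/2$ on $I$. In the second case, integrating \eqref{eq:b} gives $(rw)^4\le C(rw)^3+CA$, which bounds $rw$. \epf

In Section \ref{sec:tame}, \textit{definable} means definable in an o-minimal expansion of the real field \cite{DM}. For example, one may allow all sets and functions described by finitely many polynomials, exponentials, logarithms, analytic functions restricted to compact cubes, inequalities and quantifiers. A definable subset of $\R$ is a finite union of points and intervals. We also need the following form of the Yomdin--Gromov lemma.

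\begin{proposition}[{\cite[Section 5]{PW}}]\label{prop:PW}
For every definable family of subsets of $(0,1)^n$ there is an integer $N$ with the following property. Each non-empty member $S$ is the union of the images of at most $N$ maps $(0,1)^{\dim S}\to S$ of class $C^2$, whose partial derivatives of order at most two are bounded by $1$.
\end{proposition}

\section{The Safety Problem for Extremals}

The \textit{free space} is a non-empty open set $U\subset Q$. The \textit{obstacle} is $P=Q\setminus U$, and it includes any required tolerance. An \textit{artificial potential} is a smooth function $V:U\to[0,\infty)$. It is a \textit{barrier} if its sublevel sets are compact. We write $f=|\grad V|$. The \textit{action} of an $H^2$ curve $q:[0,T]\to U$ is
$$J(q)=\int_0^T\Big(\tfrac12|a|^2+V(q)\Big)dt.$$
A \textit{minimizer} has the least action among such curves with the same positions and velocities at $0$ and $T$.

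\begin{proposition}[\cite{BCC,GC}]\label{prop:EL}
The critical points of $J$ with fixed boundary positions and velocities are the smooth solutions of
\begin{equation}\label{eq:EL}
\frac{Dj}{dt}+R(a,v)v=-\grad V(q).
\end{equation}
\end{proposition}

We call the solutions of \eqref{eq:EL} in $U$ \textit{extremals}, and $(q,v,a,j)$ their \textit{state}. Since $\ip{R(a,v)v}{v}=0$, the \textit{energy}
$$H=\ip vj-\tfrac12|a|^2+V(q)$$
is constant along an extremal, and
\begin{equation}\label{eq:va}
\frac{d}{dt}\ip va=\tfrac32|a|^2+H-V(q).
\end{equation}
The local flow preserves the product of the Riemannian volume with Lebesgue measure in $(v,a,j)$. Indeed, its divergence vanishes at the center of any system of normal coordinates.

An extremal \textit{crashes} if its maximal interval of existence in $U$ is bounded above. A state is \textit{safe} if its extremal does not crash, and $V$ is \textit{safe} if all states are. Equation \eqref{eq:EL} is invariant under time reversal, so $V$ is safe exactly when its flow is complete.

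\medskip
\textbf{Safety problem:} Determine which free spaces carry a safe artificial potential.

\begin{remark}
The pair $(a,j)$ solves a linear system whose coefficients depend only on $(q,v)$. Hence a crashing extremal either reaches $P$ or has unbounded speed. If $Q=\R^n$ and $f$ is bounded on every set $\{d(\cdot,P)\ge\delta\}$, $\delta>0$, then a crash at time $T$ forces $\liminf_{t\uparrow T}d(q(t),P)=0$.
\end{remark}

\section{Repulsive Potentials}\label{sec:rep}

\textit{Definition:} An artificial potential $V$ is \textit{repulsive} if
\begin{itemize}
\item[(R1)] there are a compactly supported smooth vector field $X$ on $Q$ and a constant $M$ such that $f\le-dV(X)+M$ on $U$;
\item[(R2)] for every $\varepsilon>0$, the function $V-\varepsilon f$ is bounded above on $U$.
\end{itemize}
The first condition says that large forces make an acute angle with a fixed vector field. The second says that $V$ is steep wherever it is large.

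For example, let $\partial U$ be a compact hypersurface with a regular defining function $\varrho$ that is positive in $U$. Suppose that $V=\varphi(\varrho)$ near $\partial U$, with $\varphi$ convex and non-increasing, and that $V$ and $f$ are bounded away from $\partial U$. Then (R1) holds with $X=\grad\varrho/|\grad\varrho|$ near $\partial U$, and (R2) follows from $\varphi(s)\le\varphi(\delta)+\delta|\varphi'(s)|$ for $s\le\delta$. This covers $-\log\varrho$, all negative powers of $\varrho$, and $e^{1/\varrho}$. Both conditions persist if a bounded function with bounded gradient is added to $V$.

\subsection{A Lyapunov Function}

We measure the size of a state by
$$\lambda=\big(1+|v|^{12}+|a|^6+|j|^4\big)^{1/12}.$$
Then $\lambda\ge1$, $|v|\le\lambda$, $|a|\le\lambda^2$ and $|j|\le\lambda^3$. Dividing the formula for $\lambda^{12}$ by $\lambda^8$ gives
\begin{equation}\label{eq:lam}
\lambda^4\le1+|v|^4+|a|^2+\lambda^{-2}|j|^2.
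\end{equation}
While an extremal lies in a fixed compact subset of $Q$, we have $|Dj/dt|\le C|a||v|^2+f$. Differentiating $\lambda^{12}$ then gives
\begin{equation}\label{eq:dlam}
|\dot\lambda|\le C(\lambda^2+\lambda^{-2}f).
\end{equation}

\begin{lemma}\label{lem:lyap}
Let $V$ be repulsive, and let $W\subset Q$ be compact and non-trapping. There are a $C^1$ function $\Phi$ of the state and constants $K,C>0$ such that, along every extremal and at all times when it lies in $W$,
\begin{equation}\label{eq:lyap}
|\Phi|\le C\lambda^3,\qquad \dot\Phi\ge\tfrac12(\lambda^4+f)+KH-C.
\end{equation}
\end{lemma}

\pf By \eqref{eq:EL} and \eqref{eq:dlam},
$$\frac{d}{dt}\frac{\ip aj}{\lambda^2}
=\frac{|j|^2}{\lambda^2}+\frac{\ip{a}{Dj/dt}}{\lambda^2}-\frac{2\ip aj\dot\lambda}{\lambda^3}
\ge\frac{|j|^2}{\lambda^2}-C_1|a|\lambda^2-C_1f.$$
By \eqref{eq:EL} and (R1),
$$\frac{d}{dt}\ip Xj=\ip{\nabla_vX}{j}-\ip{X}{R(a,v)v}-dV(X)\ge f-M-C|v|\lambda^3.$$
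Put $\Psi=\lambda^{-2}\ip aj+(C_1+1)\ip Xj$. We use \eqref{eq:lam}, and apply Young's inequality to $|a|\lambda^2$ and $|v|\lambda^3$. This gives
$$\dot\Psi\ge\tfrac12\lambda^4+f-C_2\big(1+|v|^4+|a|^2\big).$$
Now set
$$\Phi=\Psi+2C_2\,b(v)+K\ip va .$$
By \eqref{eq:b}, the second summand cancels the term in $|v|^4$, at the price of a further multiple of $|a|^2$. By \eqref{eq:va}, the third summand cancels all terms in $|a|^2$ once $K$ is large. For such a $K$,
$$\dot\Phi\ge\tfrac12\lambda^4+f+K(H-V)-C_2.$$
Condition (R2) with $\varepsilon=1/(2K)$ gives $KV\le\frac12f+C$, which proves the second inequality in \eqref{eq:lyap}. The first holds for each summand of $\Phi$. \epf

\begin{proposition}\label{prop:life}
Under the same assumptions, there are $H_*,C_*>0$ such that no extremal of energy $H\ge H_*$ exists and lies in $W$ throughout a time interval of length $C_*H^{-1/4}$.
\end{proposition}

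\pf For large $H$, \eqref{eq:lyap} gives $\dot\Phi\ge c(|\Phi|^{4/3}+H)$. The length of a time interval spent in $W$ is therefore at most
$$\int_{-\infty}^\infty\frac{ds}{c(|s|^{4/3}+H)}=CH^{-1/4}.$$
Take $C_*>C$. \epf

\subsection{Obstacles in Euclidean Space}

For a safe potential, Proposition \ref{prop:life} forces all extremals of large energy to escape. Their motion deforms the free space, and this restricts its topology.

\begin{theorem}\label{thm:top}
Let $n\ge2$, let $P\subset\R^n$ be non-empty and compact, and let $V$ be a repulsive potential on $U=\R^n\setminus P$. Let $B$ be a closed ball whose interior contains $P$ and the support of $X$.
\begin{enumerate}
\item[(i)] There are $h_*,C_*>0$ with the following property. Fix $v_0,a_0,j_0\in\R^n$ with $h:=\ip{v_0}{j_0}-\frac12|a_0|^2\ge h_*$. Let $Z$ be the set of $x\in B\setminus P$ for which the extremal with initial state $(x,v_0,a_0,j_0)$ exists on $[0,C_*h^{-1/4}]$. Then the inclusion $Z\to U$ is homotopic to a map into $\R^n\setminus B$.
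\item[(ii)] If $V$ is safe, the inclusion $\R^n\setminus B\to U$ is a homotopy equivalence, and $P$ has the \v{C}ech cohomology of a point. In particular, $P$ is connected.
\end{enumerate}
\end{theorem}

\pf (i) We may assume that $B=\{|x|\le\rho\}$. By (R1) and (R2), we may enlarge $M$ so that $f\le M$ and $V\le M$ on $\{|x|\ge\rho\}$. Take $H_*$ and $C_*$ from Proposition \ref{prop:life} for $W=\{|x|\le4\rho\}$, and put $T=C_*h^{-1/4}$. Choose $h_*\ge\max\{H_*,M\}$ so large that $h\ge h_*$ implies $MT^4/24\le\rho/4$.

Let $q=q_x$ be the extremal starting at $x\in Z$. We claim that $|q(T)|>\rho$. The energy of $q$ is $H=h+V(x)\ge h$, so there is $t_1\le T$ with $|q(t_1)|=4\rho$. If the claim fails, there are $t_0<t_1<t_2$ in $[0,T]$ with $|q(t_0)|=|q(t_2)|=\rho$ and $|q|\ge\rho$ on $[t_0,t_2]$.

Let $p$ be the cubic Taylor polynomial of $q$ at $t_0$. On $[t_0,t_2]$ we have $|q^{(4)}|\le M$, and so $|q-p|\le\rho/4$. The quantity $h_0=\ip{\dot p}{\dddot p}-\frac12|\ddot p|^2$ is constant, and it equals $H-V(q(t_0))\ge0$. For all $s$ and $u$,
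$$\ip{\dot p(s)}{\dot p(s+u)}=\Big|\dot p(s)+\frac u2\ddot p(s)\Big|^2+\frac{u^2}{2}h_0\ge0.$$
It follows that $|p(t)-p(t_0)|$ is non-decreasing for $t\ge t_0$. Hence
$$3\rho-\frac\rho4\le|p(t_1)-p(t_0)|\le|p(t_2)-p(t_0)|\le2\rho+\frac\rho4,$$
which is impossible. This proves the claim. By continuous dependence on initial data, $(x,t)\mapsto q_x(t)$ on $Z\times[0,T]$ is the required homotopy.

(ii) If $V$ is safe, then $Z=B\setminus P$, which is a deformation retract of $U$. By (i), the inclusion $\iota:\R^n\setminus B\to U$ has a right homotopy inverse. It also has a left homotopy inverse, because for $x_0\in P$ its composition with $U\to\R^n\setminus\{x_0\}$ is a homotopy equivalence. Thus $\iota$ is a homotopy equivalence and $U\simeq S^{n-1}$. Alexander duality, $\check H^i(P;\mathbb Z)\cong\tilde H_{n-i-1}(U;\mathbb Z)$, finishes the proof. \epf

Part (i) also locates the crashes. If $P$ consists of two disjoint balls, then a sphere in $B\setminus P$ that encloses just one of them cannot be deformed to infinity in $U$. So, for each admissible choice of $(v_0,a_0,j_0)$, every such sphere contains the initial point of a crashing extremal.

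We now turn to the converse.

\begin{theorem}\label{thm:star}
Let $P\subset\R^n$ be a compact domain with smooth boundary. Assume that it is strictly star-shaped, that is, its outward normal $\nu$ satisfies $\ip{x}{\nu(x)}>0$ on $\partial P$. Let $V$ be an artificial potential that vanishes outside a bounded set and equals $d(\cdot,P)^{-\alpha}$ near $\partial P$, with $\alpha\ge2$. Then $V$ is repulsive and safe.
\end{theorem}

\pf Repulsiveness follows from the example after the definition. Near $\partial P$, extend $\nu$ as the gradient of $d(\cdot,P)$. There $-\grad V=f\nu$ and $V=d(\cdot,P)f/\alpha$. Hence
$$-2\ip{x}{\grad V}-8V\ge cf-C\qquad\text{on }U.$$
Suppose that an extremal defined on $[0,T)$ crashes at $T$. From now on, constants may depend on this extremal. We have
$$\frac{d^4}{dt^4}|q|^2=-2\ip{q}{\grad V}-8V+10|a|^2+8H\ge cf-C.$$
Put $F(t)=\frac16\int_0^t(t-s)^3f(q(s))\,ds$. Integrating four times gives $|q(t)|^2\ge cF(t)-C$. The function $F$ is non-decreasing, and $q$ approaches $P$ along a sequence of times tending to $T$. So $F$ is bounded. By \eqref{eq:EL}, $|v|\le C+\dot F$. Thus $q$ has finite length and converges to a point of $\partial P$.

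Choose $t_0<T$ so that $q([t_0,T))$ lies in the region where $V=d(\cdot,P)^{-\alpha}$, and so that $\ip{\nu(q(s))}{\nu(q(t))}\ge\frac12$ for $s,t\ge t_0$. Let $y=d(q,P)$. Taylor's formula for $v$ gives
$$\dot y(t)=\ip{\nu(q(t))}{v(t)}\ge-C+\frac\alpha4\int_{t_0}^t(t-s)^2\,y(s)^{-\alpha-1}\,ds.$$
In particular $\dot y\ge-C$, so $y(s)\le C(T-s)$. Since $\int^T(T-s)^{1-\alpha}ds=\infty$, monotone convergence shows that $\dot y(t)\to+\infty$ as $t\uparrow T$. This is impossible for a positive function tending to zero. \epf

The support of $V$ may be an arbitrarily thin layer around $P$, so the theorem is compatible with any sensing radius.

\begin{corollary}\label{cor:class}
\begin{enumerate}
\item[(i)] A union of $k\ge1$ disjoint compact convex bodies with smooth boundary in $\R^n$, $n\ge2$, has a safe repulsive potential if and only if $k=1$.
\item[(ii)] Let $n\in\{2,3\}$, and let $P\subset\R^n$ be a non-empty compact $n$-dimensional submanifold with smooth boundary. Some image of $P$ under a diffeomorphism of $\R^n$ has a safe repulsive potential if and only if $P$ is diffeomorphic to a closed ball.
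\end{enumerate}
\end{corollary}

\pf A smooth convex body is strictly star-shaped about any interior point, so (i) follows from Theorems \ref{thm:top} and \ref{thm:star}. In (ii), if $P$ has the cohomology of a point, then $\partial P$ is a single circle or $2$-sphere. By the smooth Schoenflies theorem, $P$ is a ball. Conversely, by the disc theorem, a diffeomorphism of $\R^n$ carries any smoothly embedded closed ball onto a round one. \epf

\begin{remark}
The last paragraph of the proof of Theorem \ref{thm:star} does not use star-shapedness. So if $V=d(\cdot,P)^{-\alpha}$, $\alpha\ge2$, near the boundary of any smooth obstacle in $\R^n$, then every crashing extremal has infinite length. Informally, each rebound sends the agent back faster than it came, and the rebounds accumulate in finite time.
\end{remark}

\subsection{Bounded Workspaces}

In a bounded free space there is nowhere to escape to.

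\begin{theorem}\label{thm:room}
Suppose that $\overline U$ is compact and non-trapping, and that $V$ is repulsive. Then $V$ is not safe. More precisely:
\begin{enumerate}
\item[(i)] Every extremal of energy $H\ge H_*$ crashes within time $C_*H^{-1/4}$. This applies to all states with $\ip vj-\frac12|a|^2\ge H_*$.
\item[(ii)] For $E\ge1$, the set of states with $|H|\le E$ has infinite volume, while its safe states have volume at most $CE^{3n/2}$.
\end{enumerate}
\end{theorem}

\pf Part (i) is Proposition \ref{prop:life} with $W=\overline U$.

In (ii), the total volume is infinite because, for all $q$, $a$ and $v\ne0$, the admissible jerks fill a slab of width $2E/|v|$. Now consider an extremal on $[0,\infty)$ with $|H|\le E$. By \eqref{eq:lyap}, there is a constant $A$ such that $\dot\Phi\ge c|\Phi|^{4/3}$ whenever $|\Phi|\ge AE^{3/4}$. So $\Phi$ never exceeds $AE^{3/4}$, since it would then blow up in finite time. If $\Phi(t)\le-AE^{3/4}$, integrating the same inequality backward to time $0$ gives $|\Phi(t)|\le Ct^{-3}$.

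Put $r=E^{-1/4}$. We have shown that $|\Phi|\le CE^{3/4}$ on $[r,\infty)$. On any interval $I\subset[r,\infty)$ of length $r$, \eqref{eq:lyap} therefore gives $\int_I(\lambda^4+f)\le CE^{3/4}$. Thus $\lambda^4\le CE$ somewhere on $I$. By \eqref{eq:dlam}, $|\frac{d}{dt}\lambda^3|\le C(\lambda^4+f)$, so $\lambda^4\le CE$ on all of $I$.

The time-one map is injective and preserves volume. It sends the safe states with $|H|\le E$ into $\{\lambda^4\le CE\}$, whose volume is at most $CE^{(1+2+3)n/4}$. \epf

\begin{corollary}
Let $U\subset\R^n$ be bounded, and let $V$ be repulsive with $\ip{x}{\grad V(x)}\ge0$ on $U$. Then the extremal of almost every state crashes.
\end{corollary}

\pf By Theorem \ref{thm:room}(ii) and the Poincar\'e recurrence theorem, almost every safe state is recurrent. The function $G=\ip va-\ip qj$, familiar from the scalar theory \cite{GP}, satisfies $\dot G=|a|^2+\ip{q}{\grad V}\ge|a|^2$. It must be constant along a recurrent orbit. So recurrent states lie in the null set $\{a=0\}$. \epf

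\subsection{Potentials Depending on the Distance}

For functions of the distance to the obstacle, a reduction to one dimension works even when geodesics are trapped. It applies to the bump potentials of \cite{GC} whenever they are smooth functions of $d(\cdot,P)$, and the crashing state does not depend on their height.

\begin{proposition}\label{prop:chord}
Let $Q$ be any complete connected Riemannian manifold, and let $P$ be compact and disconnected. For every $T>0$ there is a state whose extremal crashes by time $T$ for every artificial potential of the form $V=\varphi(d(\cdot,P))$, with $\varphi$ smooth and non-increasing. The same holds if $Q$ is compact and $P$ is one point, provided that $\varphi$ vanishes beyond a sufficiently small radius depending only on $Q$ and $P$.
\end{proposition}

\pf Split $P$ into two disjoint non-empty compact sets. Let $\gamma:[-\ell,\ell]\to Q$ be a shortest unit-speed geodesic between them, so that $d(\gamma(y),P)=\ell-|y|$. For $0<y<\ell$ and small $\delta>0$,
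$$\ell-y+\delta-d(x,\gamma(y-\delta))\le d(x,P)\le\ell-y-\delta+d(x,\gamma(y+\delta)),$$
with equality at $x=\gamma(y)$. Both bounds are smooth near that point, with gradient $-\gamma'(y)$ there. By this, the symmetric statement for $y<0$, and continuity, $\grad V$ is tangent to $\gamma$. In the second case, let $\gamma$ be a geodesic loop at $P$, which exists by \cite{serre}, stopped at its first return. It meets a small ball about $P$ only in its two radial end segments, so $\grad V$ is again tangent to $\gamma$.

In both cases $u=V\circ\gamma$ satisfies $yu'(y)\ge0$, and $\gamma(y(t))$ is an extremal whenever $y^{(4)}=-u'(y)$. Take $y(0)=\dddot y(0)=0$ and $\dot y(0)=\ddot y(0)=\mu$. Suppose that the solution exists in $(-\ell,\ell)$ on $[0,T]$. The function
$$e=\dot y^2-y\ddot y=\tfrac12\tfrac{d^2}{dt^2}(y^2)-2y\ddot y$$
satisfies $\dot e(0)=\mu^2$ and $\ddot e\ge\ddot y^2$. Following the test function method \cite{MP}, let $\psi(t)=\zeta(t/T)^4$, where $\zeta$ is a fixed smooth cutoff equal to $1$ near $0$ and to $0$ near $1$. Since $\ddot\psi^2\le CT^{-4}\psi$,
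$$0\le\int_0^T(\ddot e-\ddot y^2)\psi\,dt=-\mu^2+\int_0^T\Big(\tfrac12y^2\psi^{(4)}-2y\ddot y\ddot\psi-\ddot y^2\psi\Big)dt\le-\mu^2+C\ell^2T^{-3}.$$
The constant $C$ is absolute, so a large $\mu$, independent of $\varphi$, gives a contradiction. \epf

\section{Potentials of Tame Growth}\label{sec:tame}

One might hope to escape Theorem \ref{thm:room} by adding wells, ridges or rapid oscillations that slow the agent down. We now exclude this under an assumption on the size of $V$ alone. \emph{Throughout this section, $U$ is connected and $\overline U$ is compact and non-trapping.}

\medskip
\textit{Definition:} A continuous function $V_0:U\to[0,\infty)$ is \textit{tame} if there are finitely many smooth embeddings $\kappa_i:[0,1]^n\to Q$ such that the sets $\kappa_i((0,1)^n)$ cover $U$ and each function $V_0\circ\kappa_i$, with domain $(0,1)^n\cap\kappa_i^{-1}(U)$, is definable. An artificial potential $V$ has \textit{tame growth} if, for some tame $V_0$,
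$$c(1+V_0)\le1+V\le C(1+V_0).$$

The definition forces $U$ to be definable in these charts. It places no condition on the metric or on the derivatives of $V$. On a bounded semialgebraic domain in $\R^n$, it covers every potential given by a finite formula in polynomials, exponentials, logarithms and distances to semialgebraic sets. It also covers every potential comparable to one of these.

\subsection{A Universal Bound for Minimizers}

\begin{lemma}\label{lem:connect}
Let $V$ have tame growth, and write $S_m=\{V_0\le m\}$.
\begin{enumerate}
\item[(i)] There is $N$ such that every $S_m$ is a union of at most $N$ connected sets, called cells, with the following property. Any two points of a cell are joined by a $C^2$ arc $[0,1]\to S_m$ whose speed and acceleration are at most $N$.
\item[(ii)] If $V$ is a barrier, then for all $x,y\in U$ and $r>0$ there is an $H^2$ curve $[0,r]\to U$, from rest at $x$ to rest at $y$, with action at most $Cr^{-3}+Cr(1+V(x)+V(y))$.
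\end{enumerate}
\end{lemma}

\pf For (i), apply Proposition \ref{prop:PW} in each chart. The cells are the images of the parametrizations, and the arcs are the images of straight segments.

In (ii), the sets $S_m$ are compact. We first show that they are connected for large $m$. The values of $V_0$ at its local minima form a countable set, since each is the minimum of $V_0$ on a member of a countable base. In each chart this set is definable, so it is finite. Let $m_1$ be the largest such value. Since $U$ is connected, $S_{m_1}$ lies in a compact connected subset of $U$, which in turn lies in some $S_{m_0}$. Let $m\ge m_0$. By (i), $S_m$ has finitely many components. The minimum of $V_0$ on each of them is therefore a local minimum on $U$. So every component meets $S_{m_1}$, and $S_m$ is connected.

Take $m=\max\{m_0,V_0(x),V_0(y)\}$. By the Arzel\`a--Ascoli theorem, any two points in the closure of a cell are joined in $S_m$ by a $C^{1,1}$ arc with uniformly bounded speed and acceleration. These closures form a finite closed cover of the connected set $S_m$. So a chain of at most $N$ such arcs joins $x$ to $y$. Divide the time $r$ equally among them, and run through each by a rescaling of $t\mapsto3t^2-2t^3$, which starts and ends at rest. The acceleration costs at most $Cr^{-3}$, and $V\le C(1+m)$ along the curve. \epf

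\begin{lemma}\label{lem:brake}
Let $V$ be a barrier of tame growth with $V(x_0)=0$ for some $x_0\in U$. There is a constant $C_0$ with the following property. If $0<r\le1$ and $q:[0,r]\to U$ has action at most $r^{-3}$, then some $H^2$ curve $[0,3r]\to U$ has the same initial position and velocity as $q$, ends at rest at $x_0$, and has action at most $C_0r^{-3}$.
\end{lemma}

\pf We have no control of $V$ off the path of $q$, so we brake along that path. For $s\in[r/2,r]$, put
$$\sigma(t)=t-\frac{t^2}{4s},\qquad0\le t\le2s.$$
Then $\dot\sigma=(1-\sigma/s)^{1/2}$. The curve $q\circ\sigma$ has the initial position and velocity of $q$, and it comes to rest at $q(s)$. Its acceleration is $\dot\sigma^2\,a\circ\sigma+\ddot\sigma\,v\circ\sigma$. By Lemma \ref{lem:escape}, $|v|\le C/r$. So the integral of the squared acceleration is at most $Cr^{-3}$.

The integral of the potential along $q\circ\sigma$ is
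$$Y(s)=\int_0^sV(q(u))\,(1-u/s)^{-1/2}\,du.$$
By Fubini's theorem,
$$\frac2r\int_{r/2}^r\big(Y(s)+rV(q(s))\big)ds\le6\int_0^rV(q(u))\,du\le6r^{-3}.$$
We can thus choose $s$ with $Y(s)\le6r^{-3}$ and $V(q(s))\le6r^{-4}$. The remaining time $3r-2s$ lies in $[r,2r]$. By Lemma \ref{lem:connect}(ii), it suffices to move from $q(s)$ to $x_0$ with action at most $Cr^{-3}$. \epf

\begin{theorem}\label{thm:univ}
Let $U$ be connected with compact non-trapping closure, and let $V$ be a barrier of tame growth. There is a constant $C$, independent of $T$ and of the boundary data, such that every minimizer $q:[0,T]\to U$ satisfies
\begin{equation}\label{eq:univ}
\int_t^{T-t}\Big(\tfrac12|a|^2+V(q)-\min V\Big)\le\frac{C}{t^3},\qquad\max_{[t,T-t]}|v|\le\frac Ct
\end{equation}
for $0<t\le\min\{1,T/4\}$. If in addition $1+V\ge c/d(\cdot,P)$, then $d(q,P)\ge\exp(-Ct^{-4})$ on $[t,T-t]$.
\end{theorem}

\pf Subtracting a constant, we may assume that $\min V=V(x_0)=0$. Let $\mathcal A(t)$ be the action of $q$ on $[t,T-t]$. Fix an integer $K>\max\{2,16C_0\}$, and let $s$ maximize $t^3\mathcal A(t)$ on $[0,\min\{1,T/4\}]$. We claim that $s^3\mathcal A(s)<K^4$.

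Suppose not, and define $r$ by $r^{-3}=8\mathcal A(s)/K$. Then $Kr\le s/2$. By the choice of $s$,
$$\mathcal A(s/2)\le8\mathcal A(s)=Kr^{-3}.$$
The interval $[s/2,s]$ contains $K$ non-overlapping intervals of length $r$. One of them, say $[t_-,t_-+r]$, carries action at most $r^{-3}$. Likewise, so does some interval $[t_+-r,t_+]\subset[T-s,T-s/2]$. Note that $t_+-t_-\ge T-2s\ge2s\ge6r$.

Replace $q$ on $[t_-,t_-+3r]$ by the curve of Lemma \ref{lem:brake}. Replace it on $[t_+-3r,t_+]$ by the time-reversed construction, and rest at $x_0$ in between. The new curve is admissible. By minimality,
$$\mathcal A(s)\le2C_0r^{-3}=\frac{16C_0}{K}\mathcal A(s)<\mathcal A(s).$$
This contradiction proves the claim, and hence the first bound in \eqref{eq:univ}. The second follows from Lemma \ref{lem:escape}, applied on the subintervals $I\subset[t,T-t]$ of length $t$.

For the last assertion, let $y=d(q,P)$. On each such $I$ we have $\int_I1/y\le Ct^{-3}$, so $y\ge ct^4$ somewhere on $I$. The variation of $\log y$ on $I$ is at most $\int_I|v|/y\le Ct^{-4}$. The lower bound for $y$ follows. \epf

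\begin{remark}
The non-trapping assumption cannot be dropped. Suppose that a complete unit-speed geodesic $\gamma$ stays in a compact subset of $U$. For fixed $T$, the curves $t\mapsto\gamma(kt)$ have action bounded independently of $k$. Any minimizer with the same boundary data then has speed at least $k-C$ at all times.
\end{remark}

\subsection{Failure of Safety}

\begin{lemma}\label{lem:safe}
\begin{enumerate}
\item[(i)] If $V$ is safe, or if $1+V\ge c/d(\cdot,P)$, then a minimizer exists for every $T>0$ and all boundary data in $TU$.
\item[(ii)] Let $V$ be safe, and let $q_k$ be extremals on $[0,1]$. Suppose that there are intervals $I_k\subset[0,1]$ of a fixed positive length on which the $q_k$ lie in a fixed compact subset of $U$, with $|v|$ and $\int_{I_k}|a|^2$ uniformly bounded. Then the states of the $q_k$ at time $1$ lie in a compact set of states over $U$.
\end{enumerate}
\end{lemma}

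\pf (i) Extend $V$ to a lower semicontinuous function on $Q$, using lower limits on $\partial U$ and the value $+\infty$ outside $\overline U$. Since $U$ is connected, some curve of finite action has the given boundary data. A minimizing sequence of curves in $Q$ has a subsequence that converges in $C^1$ and weakly in $H^2$, and the acceleration term is lower semicontinuous along it (see \cite{Giambo} and \cite[Section 4]{GC}). So is the potential term, by Fatou's lemma. The limit $q$ therefore minimizes the extended action.

It remains to see that $q$ never meets $\partial U$. Before a first meeting, $q$ is an extremal by Proposition \ref{prop:EL}, so a meeting would be a crash. If instead $1+V\ge c/d(\cdot,P)$, a meeting would make the action infinite, because $q$ is Lipschitz.

(ii) Work in a parallel orthonormal frame along $q_k$. The function $a$ is bounded in $L^2(I_k)$. By \eqref{eq:EL}, its second derivative is bounded in $L^1(I_k)$. So $a$ and $j$ are uniformly bounded on $I_k$, and the states on $I_k$ lie in a fixed compact set $\Sigma$. Since the flow is complete, the image of $[0,1]\times\Sigma$ under it is compact. \epf

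\begin{theorem}\label{thm:tame}
Let $U$ be connected with compact non-trapping closure. Then no artificial potential of tame growth on $U$ is safe.
\end{theorem}

\pf Suppose that $V$ is safe. The minimizers used below exist by Lemma \ref{lem:safe}(i).

\textit{Case 1: $V$ is a barrier.} Fix $x\in U$ and a unit vector $u\in T_xQ$. Let $q_k$ be a minimizer on $[0,1]$ that starts at rest at $x$ and ends at $x$ with velocity $ku$. By Theorem \ref{thm:univ}, its action and speed on $[\frac14,\frac34]$ are bounded independently of $k$. So $V(q_k(t_k))\le C$ at some time $t_k\in[\frac14,\frac12]$. This sublevel set is compact and the speeds are bounded. Hence, for a fixed small $\delta>0$, the $q_k$ stay in a fixed compact subset of $U$ on $[t_k,t_k+\delta]$. By Lemma \ref{lem:safe}(ii), the final velocities $ku$ are bounded, which is absurd.

\textit{Case 2: $V$ is not a barrier.} Then some $S_m$ contains a sequence $x_k$ that leaves every compact subset of $U$. Passing to a subsequence, we may assume that it lies in one cell of Lemma \ref{lem:connect}(i). Let $q_k$ be a minimizer on $[0,1]$ from rest at $x_1$ to rest at $x_k$. Reparametrizing the arcs of that lemma shows that the actions $J(q_k)$ are bounded, and hence so are the speeds. Thus the $q_k$ stay in a fixed compact neighborhood of $x_1$ in $U$ on a fixed interval $[0,\delta]$. By Lemma \ref{lem:safe}(ii), the points $x_k$ lie in a compact subset of $U$, a contradiction. \epf

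\section{Conclusions and Future Work}

For the fourth-order dynamics, making a repulsive potential stronger does not overcome the geometry of the free space. In $\R^n$, $n\ge2$, a safe repulsive potential requires a compact obstacle to have the cohomology of a point, and one exists when the obstacle is smooth and strictly star-shaped. In a connected workspace with compact non-trapping closure, neither repulsive potentials nor potentials of tame growth are safe. For barriers of tame growth, this failure follows from the good behavior of minimizers: they shed any initial speed within a fixed time, so, run backward, they reach any speed from a bounded set of states.

Three questions remain open. First, we have not treated every smooth non-negative potential on a bounded domain. The proof of Theorem \ref{thm:tame} fails when the sublevel sets form ever longer labyrinths. Second, when geodesics are trapped, our only result is Proposition \ref{prop:chord}, which concerns functions of the distance. Third, Corollary \ref{cor:class} settles the possible topological types in low dimensions, but it does not say which individual obstacles beyond the star-shaped ones have a safe potential. It would also be useful to know whether, for several convex obstacles and a strong barrier, the crashing states have measure zero.

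\begin{thebibliography}{99}

\bibitem{BCC} A. Bloch, M. Camarinha, L. Colombo. Variational obstacle avoidance problem on Riemannian manifolds. Proc. IEEE Conference on Decision and Control, 2017. arXiv:1703.04703.

\bibitem{BCCpoint} A. Bloch, M. Camarinha, L. Colombo. Variational point-obstacle avoidance on Riemannian manifolds. Math. Control Signals Systems 33, 109--121, 2021.

\bibitem{CroSil} P. Crouch, F. Silva Leite. The dynamic interpolation problem: on Riemannian manifolds, Lie groups, and symmetric spaces. J. Dynam. Control Systems 1, 177--202, 1995.

\bibitem{DM} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84, 497--540, 1996.

\bibitem{FS} V. Ferreira Jr., E. Moreira dos Santos. On the finite space blow up of the solutions of the Swift--Hohenberg equation. arXiv:1408.3436, 2014.

\bibitem{GP} F. Gazzola, R. Pavani. Wide oscillation finite time blow up for solutions to nonlinear fourth order differential equations. Arch. Ration. Mech. Anal. 207, 717--752, 2013.

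\bibitem{Giambo} R. Giamb\`o, F. Giannoni, P. Piccione. An analytical theory for Riemannian cubic polynomials. IMA J. Math. Control Inform. 19, 445--460, 2002.

\bibitem{local} J. R. Goodman. Local minimizers for variational obstacle avoidance on Riemannian manifolds. arXiv:2201.04395, 2022.

\bibitem{penalty} J. R. Goodman. Geodesic confinement and variational limits of Riemannian penalty metrics. arXiv:2612.11372, 2026.

\bibitem{GC} J. R. Goodman, L. J. Colombo. Variational obstacle avoidance with applications to interpolation problems in hybrid systems. arXiv:2108.13238, 2021.

\bibitem{kamm} J. Kamm, A. Terpin, R. D'Andrea. A complete analytical characterization of optimal collision-free motion for two robots. arXiv:2610.41558, 2026.

\bibitem{keller} J. B. Keller. On solutions of $\Delta u=f(u)$. Comm. Pure Appl. Math. 10, 503--510, 1957.

\bibitem{khatib} O. Khatib. Real-time obstacle avoidance for manipulators and mobile robots. Int. J. Robotics Research 5, 90--98, 1986.

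\bibitem{kod} D. E. Koditschek, E. Rimon. Robot navigation functions on manifolds with boundary. Adv. Appl. Math. 11, 412--442, 1990.

\bibitem{MP} E. Mitidieri, S. I. Pohozaev. A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. Proc. Steklov Inst. Math. 234, 2001.

\bibitem{mor} C. S. Morawetz. The decay of solutions of the exterior initial-boundary value problem for the wave equation. Comm. Pure Appl. Math. 14, 561--568, 1961.

\bibitem{MRS} C. S. Morawetz, J. V. Ralston, W. A. Strauss. Decay of solutions of the wave equation outside nontrapping obstacles. Comm. Pure Appl. Math. 30, 447--508, 1977.

\bibitem{noakes} L. Noakes, G. Heinzinger, B. Paden. Cubic splines on curved spaces. IMA J. Math. Control Inform. 6, 465--473, 1989.

\bibitem{oss} R. Osserman. On the inequality $\Delta u\ge f(u)$. Pacific J. Math. 7, 1641--1647, 1957.

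\bibitem{PW} J. Pila, A. J. Wilkie. The rational points of a definable set. Duke Math. J. 133, 591--616, 2006.

\bibitem{serre} J.-P. Serre. Homologie singuli\`ere des espaces fibr\'es. Applications. Ann. of Math. 54, 425--505, 1951.

\bibitem{waz} T. Wa\.{z}ewski. Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires. Ann. Soc. Polon. Math. 20, 279--313, 1947.

\end{thebibliography}
\end{document}
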